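\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Size-Independent Sample Complexity of\\ Predictive Sparse Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive sparse coding learns a dictionary together with a linear predictor that acts on LASSO codes. The known generalization bounds for this model grow with the number of atoms. We show that control of the spectral norm removes the dependence on both the number of atoms and the dimension, and we determine the sample complexity that remains. Let $s$ be the sparsity of the codes, $\kappa$ the restricted condition number of the dictionary, and $\rho$ its normalized squared spectral norm. Over dictionaries of all sizes, the number of samples necessary and sufficient for excess risk $\varepsilon$ is
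\[
\Bigl(\frac{\rho s}{T}\Bigr)^{(1+o(1))T},
\qquad
T=\frac{\log(1/\varepsilon)}{\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}},
\]
when $T$ is large but sufficiently small relative to $s$. The exponent $T$ is the iteration count of Chebyshev's method for linear systems, including its leading constant. Once the sample size $m$ is exponential in $s$, the minimax excess risk for fixed $\kappa$ and $\rho$ is $e^{\Theta(s)}/\sqrt m$, up to a factor $\log^2 m$. The upper bounds come from a new stability theorem for the LASSO, which needs no margin: the atoms of a dictionary can be labeled so that the influence of atom $j$ on the prediction decays as a power of $j$.
\end{abstract}

\section{Introduction}

A linear predictor of bounded norm generalizes however many features it uses, and much of learning theory seeks guarantees of this kind for models that learn their features \citep{bartlett1998,golowich2018}. Predictive sparse coding \citep{mairal2012} is a natural candidate. It represents a point $x\in\R^d$ by a few of the $k$ atoms of a learned dictionary and predicts linearly from the coefficients. Since each prediction uses only $s\ll k$ atoms, one may hope that $s$ takes the place of $k$ in the sample complexity.

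The existing theory does not deliver this. \citet{mehta2012} proved the first generalization bounds for the model: $\tilde O(\sqrt{dk/m})$ for overcomplete dictionaries and $\tilde O(\sqrt{k^2s/m})$ in infinite dimension. They asked how close these are to optimal, which lower bounds hold, and whether their incoherence and margin conditions are fundamental. The later bounds of \citet{sulam2020} for the robust risk, and of \citet{schnoor2021} for unrolled encoders, also grow with the number of parameters.

The obstacle is that atoms interact. An atom to which the predictor gives zero weight can still change the coefficient of a second atom, which changes that of a third, and so on until the prediction is affected. We show that when the spectral norm is bounded, these chains can be counted. Each link offers about $\rho s$ choices and attenuates a signal by the factor
\begin{equation}\label{eq:theta}
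\theta:=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\end{equation}
At accuracy $\varepsilon$, only chains of length up to $T=\log(1/\varepsilon)/\log\theta$ matter, so only about $(\rho s)^T$ atoms matter. We then show that a single dictionary can attain this branching and this attenuation simultaneously.

\paragraph{Contributions}
To our knowledge, these are the first bounds for predictive sparse coding that involve neither $d$ nor $k$.
\begin{enumerate}
\item A stability theorem that compares dictionaries of different sizes and tolerates large changes to all but boundedly many atoms (Theorem~\ref{thm:decay}).
\item A learning bound that is uniform over all dimensions and all dictionary sizes (Theorem~\ref{thm:upper}).
\item Lower bounds for arbitrary learners that match the exponent of this bound, including its leading constant (Theorems~\ref{thm:curve} and~\ref{thm:shatter}).
\end{enumerate}

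\subsection{The predictive sparse coding problem}

Inputs lie in the unit ball of a separable infinite-dimensional Hilbert space $H$, which covers $\R^d$ for every $d$. A dictionary $D=(D_1,\dots,D_k)$ consists of any finite number of atoms in $H$, and $G=D^\top D$ is its Gram matrix. Unsubscripted norms are Euclidean or spectral. For a fixed $\lambda>0$, the encoder and the hypothesis $f=(D,w)$ are\footnote{If the minimizer is not unique, any Borel selection may be used. The suprema and infima below range over Borel-parametrized families and are therefore universally measurable.}
\[
\varphi_D(x)\in\argmin_{z}\ \tfrac12\|x-Dz\|^2+\lambda\|z\|_1,
\qquad f(x)=\ip{w}{\varphi_D(x)}.
\]
We say that $f$ is \emph{$s$-sparse at $x$} if $\|\varphi_D(x)\|_0\le s$. The loss $l$ takes values in $[0,b]$ and is $L$-Lipschitz in its second argument. We write $l_f(x,y)=l(y,f(x))$, $P$ for the data distribution, and $P_m$ for the empirical measure of $m\ge3$ iid examples. The letter $C$ denotes absolute constants.

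\paragraph{Earlier work}
For the reconstructive objective, generalization bounds were obtained by \citet{maurer2010}, \citet{vainsencher2011} and \citet{gribonval2015}. Those results need only the optimal value of the LASSO to be stable, whereas prediction depends on the minimizer.

For one-hidden-layer networks, \citet{vardi2022} showed that the spectral norm gives width-independent bounds for sufficiently smooth activations but not for the ReLU. Their lower bound uses the fact that rectifying a sign vector creates a constant component, and ours uses this fact too. \citet{awasthi2024} and \citet{li2026} studied the statistical benefit of sparse activations in such networks, where the hidden units do not interact.

Our stability proof uses the exponential weights of \citet{combes1973}. The rate $1/\theta$ is the one found by \citet{demko1984} for inverses of band matrices. Decay of sensitivity in optimization problems over a given graph was studied by \citet{rebeschini2019} and \citet{shin2022}. In our problem no graph is given and $G$ may be dense, so the band structure has to be extracted from the sparsity of the codes.

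\section{Conditions and main results}

\begin{definition}[Hypothesis class]
For $s\in\N$, $\kappa>1$, $\rho\ge1$ and $r>0$, let $\F$ be the set of hypotheses $(D,w)$, with any number of atoms, such that $\|w\|\le r$,
\begin{equation}\label{eq:class}
\kappa^{-1}\|z\|^2\le\|Dz\|^2\le\|z\|^2\ \text{ whenever }\|z\|_0\le 2s,
\qquad\text{and}\qquad \|D\|^2\le\rho .
\end{equation}
\end{definition}

The lower inequality is the $2s$-incoherence condition of \citet{mehta2012}. The upper constant $1$ is a normalization, because dividing $D$, $\lambda$ and $w$ by a common factor leaves $f$ unchanged. Thus every dictionary with positive $2s$-incoherence belongs to such a class after scaling. For a tight frame of unit vectors one can take $\rho=k/d$.

A vector $z$ minimizes the LASSO objective exactly when
\begin{equation}\label{eq:kkt}
D^\top x-Gz\in\lambda\,\partial\|z\|_1 .
\end{equation}
In that case $\ip{x-Dz}{Dz}=\lambda\|z\|_1\ge0$, so $\|Dz\|\le1$ and $\|x-Dz\|\le1$. An $s$-sparse code therefore satisfies
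\begin{equation}\label{eq:codenorm}
\|z\|\le\sqrt\kappa,\qquad \|z\|_1\le\sqrt{\kappa s}.
\end{equation}
If $\lambda^2s\ge1$, then every $f\in\F$ is $s$-sparse at every $x$. Indeed, a set $S$ of $s+1$ active atoms would give $(s+1)\lambda^2=\|D_S^\top(x-Dz)\|^2\le1$. The code is then also unique, since all minimizers share the same $Dz$.

\paragraph{Stability with unboundedly many atoms}
To compare dictionaries of different sizes, we give the atoms distinct labels in $\N=\{1,2,\dots\}$. Each unused label receives a \emph{padding atom} with weight $w_j=0$. The padding atoms are orthonormal and orthogonal to $H$ inside $H\oplus\ell_2$. They are never active, and they preserve \eqref{eq:class}.

\begin{lemma}[Normal Form]\label{lem:normal}
The atoms of every $(D,w)\in\F$ can be labeled so that
\begin{equation}\label{eq:normal}
w_j^2\le\frac{16r^2}{j}
\qquad\text{and}\qquad
\sum_{i\in\N}\frac{G_{ij}^2}{i}\le\frac{8\rho}{j}
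\qquad\text{for all }j\in\N .
\end{equation}
\end{lemma}

For hypotheses $f=(D,w)$ and $f'=(D',w')$ in this normal form, define
\begin{align*}
\Delta_j(x)&:=\max\Bigl\{|\ip{D_j-D'_j}{x}|,\ \sup_i|G_{ij}-G'_{ij}|\Bigr\},\\
d_{\beta,x}(f,f')&:=\max\Bigl\{\frac{\sqrt s}{r}\|w-w'\|_\infty,\ \
\sup_j\, j^{-\beta}\min\{1,s\Delta_j(x)\}\Bigr\}.
\end{align*}
This pseudometric discounts the discrepancy at atom $j$ by $j^{-\beta}$. The next definition lists the discounts that we can justify.

\begin{definition}[Admissible pair]\label{def:adm}
With $\theta$ as in \eqref{eq:theta}, a pair $(\beta,A)$ is \emph{admissible} if it has one of two forms:
\begin{enumerate}
\item[(I)] for some $\xi\in(0,1)$ and $\Lambda\ge8\theta^2$,
\[
\beta=(1-\xi)\frac{\log\theta}{\log\Lambda},\qquad
A=\frac{2\kappa}{\xi}\,\theta^{1+B},\qquad\text{where }
B=\frac{2^{10}\theta^4\kappa^2\rho s}{\xi^2\Lambda};
\]
\item[(II)] $\beta=\frac12$ and $A=\sqrt s\,(8\kappa^2\rho)^s$.
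\end{enumerate}
In both cases $0<\beta\le\frac12$ and $A\ge1$.
\end{definition}

\begin{theorem}[Decay of Influence]\label{thm:decay}
Let $(\beta,A)$ be admissible. If $f,f'\in\F$ are in normal form and both are $s$-sparse at $x$, then
\[
|f(x)-f'(x)|\le 6r\sqrt\kappa\,A\,(32s)^\beta\, d_{\beta,x}(f,f').
\]
\end{theorem}

The full proof is in Appendix~\ref{app:decay}.

\begin{proof}[Proof sketch]
The difference of the two codes solves a linear system in at most $2s$ unknowns, whose matrix is a principal submatrix of $G$ plus a nonnegative diagonal. When the labels are grouped into geometric ranges, \eqref{eq:normal} makes this matrix nearly block tridiagonal. An exponentially weighted energy estimate then gives (I). Cramer's rule gives (II).
\end{proof}

One consequence is that every dictionary can be pruned to a bounded size without looking at any data.

\begin{corollary}[Pruning]\label{cor:prune}
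Let $\lambda^2s\ge1$ and $K\ge16\rho s^2$, and let $(\beta,A)$ be admissible. Deleting all atoms with label greater than $K$ from a hypothesis in normal form changes its prediction by at most $6r\sqrt\kappa A(512\rho s^3/K)^\beta$ at every point of the unit ball.
\end{corollary}

\subsection{Main results}

Define
\[
\Psi_m:=\sqrt\kappa\ \inf_{(\beta,A)\text{ admissible}}\
A\Bigl(\frac{\rho s^3\log^4m}{m}\Bigr)^{\beta}.
\]
This quantity does not depend on $d$, $k$ or $\lambda$.

\begin{theorem}[Size-Independent Learning Bound]\label{thm:upper}
For every $\lambda>0$ and every $P$, with probability at least $1-\delta$, all $f=(D,w)\in\F$ satisfy
\[
|(P-P_m)l_f|\le CLr\,\Psi_m+b\sqrt{\frac{\log(2/\delta)}{2m}}
+b\,(P+P_m)\{\|\varphi_D(x)\|_0>s\}.
\]
If $\lambda^2s\ge1$, the last term vanishes, and empirical risk minimization over $\F$, to within $Lr\Psi_m$, has expected excess risk at most $CLr\Psi_m$.
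\end{theorem}

To state the matching lower bounds, take $r=1$, $\lambda=s^{-1/2}$, labels in $[-1,1]$, and $l(y,u)=\min\{|y-u|,1\}$. The minimax excess risk is
\[
\Ex_m:=\inf_{\hat f}\ \sup_P\ \Bigl(\E\,Pl_{\hat f}-\inf_{f\in\F}Pl_f\Bigr).
\]
The learner $\hat f$ sees $m$ examples. It may be randomized, and its output need not lie in $\F$.

\begin{theorem}[Learning Curve]\label{thm:curve}
Fix $\kappa>1$.
\begin{enumerate}
\item[(a)] Let $m=\lceil(\rho s/T)^T\rceil$ with $T\to\infty$. Suppose either that $\rho$ is bounded and $T=o(s)$, or that $T^3\log(\rho s)=o(s)$. Then
\[
\Ex_m=\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^{(1+o(1))T}.
\]
\item[(b)] In particular, if $m\to\infty$ with $\log(\rho s)=o(\log m)$ and $\log m=s^{o(1)}$, then
\[
\Ex_m=m^{-(1+o(1))/\alpha},\qquad \alpha:=\frac{\log(\rho s)}{\log\theta}.
\]
\item[(c)] There are $c_1,c_2>0$, depending only on $\kappa$ and $\rho$, such that for $s\ge c_2$ and $m\ge e^{c_2s}$,
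\[
\frac{e^{c_1s}}{\sqrt m}\le\Ex_m\le\frac{e^{c_2s}\log^2m}{\sqrt m}.
\]
\end{enumerate}
\end{theorem}

\subsection{Discussion of Theorems~\ref{thm:upper} and~\ref{thm:curve}}

Since $\Ex_m$ is nonincreasing in $m$, part (a) gives the sample complexity stated in the abstract. The learning curve has two phases. In the first, the class behaves like a nonparametric model of effective dimension $\alpha$, which is about $\frac12\sqrt\kappa\log(\rho s)$ for large $\kappa$. In the second, the rate $m^{-1/2}$ returns, with a constant that must be exponential in $s$. The change occurs because a chain of active atoms cannot be longer than $s$.

The bounds that depend on $k$ remain preferable for small dictionaries. Theorem~\ref{thm:upper} shows that the growth in $k$ eventually stops, and Theorem~\ref{thm:curve} identifies the level at which it stops.

\paragraph{Remarks on conditions}
In the size-independent setting, these results separate the two conditions of \citet{mehta2012}. Incoherence is fundamental, since it sets the exponent. The coding margin does not affect the exponent. Theorem~\ref{thm:upper} assumes no margin, while in the lower bounds every inactive atom has correlation at most $\lambda/2$ with the residual, so the margin is at least half its largest possible value.

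The dependence on $\rho$ cannot be dropped, even for fixed $s\ge20\kappa$. Theorem~\ref{thm:shatter} with $n=1$ and $q=2$ shatters $\lfloor\rho\rfloor$ points at a scale bounded below in terms of $s$ and $\kappa$ alone.

For the elastic net, the spectral norm is the only condition needed. Adding $\frac{\lambda_2}{2}\|z\|^2$ to the encoder's objective amounts to appending $\sqrt{\lambda_2}\,I$ to $D$. If $\|D\|^2+\lambda_2\le\nu$, then after scaling Theorem~\ref{thm:upper} applies with $\kappa=\nu/\lambda_2$, $\rho=1$ and $s=\lceil\nu/\lambda^2\rceil$, and its last term vanishes.

When $\lambda$ is small, $s$ can be an observed sparsity level. Suppose the learned hypothesis is $s$-sparse on the training sample and on $m$ further unlabeled points. Then, outside an event of probability $\delta$, the last term in Theorem~\ref{thm:upper} is at most $b\log(1/\delta)/m$.

\section{Tools}

For a class $\mathcal G$ of real functions and a sample $\mathbf x$, let $\mathcal R_{\mathbf x}(\mathcal G)=\E\sup_{g\in\mathcal G}\frac1m\sum_i\sigma_ig(x_i)$, where the $\sigma_i$ are independent uniform signs. The first lemma combines symmetrization, contraction and McDiarmid's inequality \citep[see][]{mohri2018}. The second is the truncated form of Dudley's entropy integral \citep{srebro2010}.

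\begin{lemma}[Rademacher Bound]\label{lem:rad}
If $\mathcal R_{\mathbf x}(\mathcal G)\le R$ for all $\mathbf x$, then $\E\sup_g(P-P_m)l_g\le2LR$. Moreover, with probability at least $1-\delta$, $\sup_g|(P-P_m)l_g|\le2LR+b\sqrt{\log(2/\delta)/(2m)}$.
\end{lemma}

\begin{lemma}[Entropy Integral]\label{lem:dudley}
Suppose $|g|\le M$ for all $g\in\mathcal G$, and that on $\mathbf x$ the class has a cover of radius $M\gamma$ and size $\mathcal N(\gamma)$ in the maximum norm. Then for every $\gamma_0\in(0,1)$,
\[
\mathcal R_{\mathbf x}(\mathcal G)\le
CM\Bigl(\gamma_0+\frac1{\sqrt m}\int_{\gamma_0}^1\sqrt{\log\mathcal N(\gamma)}\,d\gamma\Bigr).
\]
\end{lemma}

For the lower bounds we use a standard form of Assouad's argument.

\begin{lemma}[From Shattering to Risk]\label{lem:assouad}
Let $y^*,\gamma\in[0,\frac12]$. Suppose there are points $x_1,\dots,x_N$ such that for every $\sigma\in\{\pm1\}^N$ some $f_\sigma\in\F$ has $f_\sigma(x_i)=y^*+\sigma_i\gamma$ for all $i$. Then $\Ex_m\ge\frac\gamma8\min\{1,\sqrt{N/m}\}$.
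\end{lemma}

\begin{proof}
Let $\eta=\frac14\min\{1,\sqrt{N/m}\}$ and draw $\sigma$ uniformly. An example consists of a uniformly chosen $x_i$ and the label $y^*\pm\gamma$ with probability $(1\pm\eta\sigma_i)/2$. Clipping a prediction to $[y^*-\gamma,y^*+\gamma]$ cannot increase its loss, so let the learner predict $y^*+\gamma u_i$ at $x_i$, with $|u_i|\le1$. Its risk exceeds that of $f_\sigma$ by $\frac{\gamma\eta}N\sum_i(1-\sigma_iu_i)$. Flipping $\sigma_i$ changes the law of the sample by a Kullback--Leibler divergence of $\frac mN\eta\log\frac{1+\eta}{1-\eta}\le\frac14$. Pinsker's inequality gives $\E\sigma_iu_i\le\frac12$.
\end{proof}

\section{Upper bounds}

We first construct the normal form. We then combine Theorem~\ref{thm:decay} with a covering of the set of normal forms.

\subsection{The normal form}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Let $D$ have $k$ atoms. By \eqref{eq:class},
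\begin{equation}\label{eq:col}
\sum_iG_{ij}^2=\|D^\top D_j\|^2\le\rho .
\end{equation}
So the symmetric nonnegative matrix $Q_{ij}=G_{ij}^2/\rho$ has column sums at most $1$. Define scores in the manner of PageRank \citep{brin1998}:
\[
\pi^0_j=\frac12\Bigl(\frac{w_j^2}{r^2}+\frac1k\Bigr),
\qquad
\pi=\sum_{n\ge0}2^{-n-1}Q^n\pi^0 .
\]
The scores are positive and sum to at most $1$. Since $\pi=\frac12\pi^0+\frac12Q\pi$, we have $w_j^2\le4r^2\pi_j$ and $\sum_iG_{ij}^2\pi_i\le2\rho\pi_j$.

For each integer $t\ge0$, at most $2^t$ atoms have a score in $[2^{-t},2^{1-t})$. Give them distinct labels in $\{2^t,\dots,2^{t+1}-1\}$. After relabeling, $1/j\le\pi_j<4/j$, and \eqref{eq:normal} follows for the original atoms. For a padding atom, $w_j=0$ and the sum in \eqref{eq:normal} equals $1/j$.
\end{proof}

\subsection{Learning bound}

Fix this normal form for each hypothesis. The following lemma is proved in Appendix~\ref{app:cover}.

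\begin{lemma}[Covering]\label{lem:cover}
Let $0<\beta\le\frac12$, $m\ge\rho s^2$ and $m^{-\beta}\le\gamma\le1$. For any $x_1,\dots,x_m$, the class $\F$ can be partitioned into at most $\exp(C\rho s^2\gamma^{-1/\beta}\log^2m)$ cells of diameter at most $\gamma$ in the pseudometric $\max_id_{\beta,x_i}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose an admissible pair that attains the infimum in $\Psi_m$ within a factor $2$, and let $M=6r\sqrt\kappa A(32s)^\beta$. Theorem~\ref{thm:decay} applies only where codes are sparse, so we use the Lipschitz extension of \citet{mcshane1934}. Let $\tilde f(x)$ be the number
\[
\inf\{g(x)+Md_{\beta,x}(f,g):\ g\in\F\text{ is $s$-sparse at }x\},
\]
clipped to $[-r\sqrt\kappa,r\sqrt\kappa]$. The set is nonempty because $\F$ contains one-atom dictionaries. By Theorem~\ref{thm:decay} and \eqref{eq:codenorm}, $\tilde f(x)=f(x)$ whenever $f$ is $s$-sparse at $x$. By the triangle inequality, $|\tilde f(x)-\tilde f'(x)|\le Md_{\beta,x}(f,f')$ for all $f,f'$ and $x$.

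Let $\tilde\F=\{\tilde f:f\in\F\}$, $V=\rho s^2\log^4m$ and $\gamma_0=(V/m)^\beta$. We claim that $\mathcal R_{\mathbf x}(\tilde\F)\le CM\gamma_0$. If $\gamma_0\ge1$, this follows from $|\tilde f|\le M$. Otherwise Lemma~\ref{lem:cover} applies for all $\gamma\in[\gamma_0,1]$. As $\beta\le\frac12$,
\[
\int_{\gamma_0}^1\gamma^{-1/(2\beta)}\,d\gamma
\le\gamma_0^{1-1/(2\beta)}\log\frac1{\gamma_0}
\le\gamma_0\sqrt{m/V}\,\log m,
\]
and Lemma~\ref{lem:dudley} proves the claim.

Now $M\gamma_0\le Cr\Psi_m$. Apply Lemma~\ref{lem:rad} to $\tilde\F$. The losses $l_f$ and $l_{\tilde f}$ agree where $f$ is $s$-sparse and differ by at most $b$ elsewhere, which gives the stated inequality. If $\lambda^2s\ge1$, then $\tilde f=f$. The expected excess risk of an approximate empirical minimizer is then at most $\E\sup_f(P-P_m)l_f$ plus its optimization error.
\end{proof}

\section{Lower bounds}

We arrange blocks of atoms in a tree and let the predictor read only the root block. Each input activates half of every block on one path from a leaf to the root. On these atoms the LASSO reduces to a tridiagonal system, like the one used in lower bounds for first-order methods \citep{nesterov2004}. This system carries one bit from the leaf to the root.

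\subsection{A tree of sign patterns}

\begin{theorem}[Shattering]\label{thm:shatter}
Let $r=1$ and $\lambda=s^{-1/2}$. Let $n\ge1$, and let $q\ge2$ be a power of two with $5\kappa(n+1)q\le s$. Take either
\[
(p,\chi)=(q-1,\ 0)
\qquad\text{or}\qquad
(p,\chi)=\Bigl(\lfloor\rho\rfloor(q-1),\ \min\bigl\{1,3\sqrt{\log(\rho q)/q}\bigr\}\Bigr),
\]
and put $\psi=2s\chi/q$. Then the hypothesis of Lemma~\ref{lem:assouad} holds with $N=p^n$ and
\[
\gamma\ge\tfrac12\sqrt{q/s}\ \theta^{-(n+1)\sqrt{1+\psi}} .
\]
At each of the $N$ points, every inactive atom of every $f_\sigma$ has correlation at most $\lambda/2$ in absolute value with the residual.
\end{theorem}

\begin{proof}
\emph{Step 1: sign patterns.}
Let $h_0=q^{-1/2}(1,\dots,1)\in\R^q$. We need vectors $h_1,\dots,h_p\in\{\pm q^{-1/2}\}^q$, all orthogonal to $h_0$, such that
\begin{equation}\label{eq:frame}
\Bigl\|\sum_{c=1}^pt_ch_c\Bigr\|^2\le
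\min\{\rho\|t\|^2,\ \|t\|^2+\chi\|t\|_1^2\}\qquad\text{for all }t\in\R^p.
\end{equation}
In the first case, take the nonconstant rows of the normalized Sylvester--Hadamard matrix. In the second, take $\lfloor\rho\rfloor$ copies of this orthonormal system and permute the coordinates of each copy independently at random. The first bound in \eqref{eq:frame} is then automatic. The second holds if all pairwise inner products are at most $\chi$ in absolute value, which is trivial when $\chi=1$.

For vectors from different copies, the inner product is $2/q$ times the sum of $q/2$ draws without replacement from a balanced population of $q$ signs. By \citet{hoeffding1963}, it exceeds $\chi$ in absolute value with probability at most $2e^{-q\chi^2/4}$. When $\chi<1$ this equals $2(\rho q)^{-9/4}$. There are at most $(\rho q)^2/2$ pairs, so suitable permutations exist.

\emph{Step 2: the Gram matrix.}
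The nodes of the tree are the words $v$ of length at most $n$ over $\{1,\dots,p\}$. Each node has a block of $q$ atoms, so a vector $z\in\R^k$ has blocks $z_v\in\R^q$. Write $z_v=t_vh_0+z_v^\perp$ with $z_v^\perp\perp h_0$. Define a linear map $R:\R^k\to\R^k$ by
\[
(Rz)_v=z_v^\perp-\sum_{c=1}^pt_{vc}\,h_c ,
\]
where the sum is omitted at leaves. By \eqref{eq:frame}, $\|Rz\|^2\le2\rho\|z\|^2$ for all $z$. If $\|z\|_0\le2s$, then $\|t\|_1^2\le\|z\|_1^2/q\le2s\|z\|^2/q$, and so $\|Rz\|^2\le2(1+\psi)\|z\|^2$. Put
\[
\mu=\frac1\kappa,\qquad
\tau=\frac{1-\mu}{2(1+\psi)}\le\frac12,\qquad
G=\mu I+\tau R^\top R .
\]
Every dictionary with Gram matrix $G$ satisfies \eqref{eq:class}.

\emph{Step 3: a signal along a path.}
Fix a leaf $\omega=c_1\cdots c_n$, and set $c_{n+1}=1$. For $0\le i\le n$ let $v_i=c_1\cdots c_i$. Let $S_i$ be the half of block $v_i$ on which $h_{c_{i+1}}$ is positive, and let $S=\bigcup_iS_i$. Within its block,
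\[
\one_{S_i}=\tfrac{\sqrt q}2\,(h_0+h_{c_{i+1}}).
\]
Define $a>0$ by $\cosh a=1+\mu/\tau$, and set
\[
y_i=\frac{\cosh((i+\frac12)a)}{\cosh((n+\frac32)a)}\quad(-1\le i\le n+1),
\qquad
\zeta=\sum_{i=0}^ny_i\one_{S_i}.
\]
Then $y_{-1}=y_0$ and $y_{n+1}=1$. For $0\le i\le n$ we have $0<y_i<1$ and
\begin{equation}\label{eq:rec}
\mu y_i+\tfrac\tau2(2y_i-y_{i-1}-y_{i+1})=0 .
\end{equation}
Let $g_i=y_i-y_{i+1}$ for $-1\le i<n$, and let $g_n=y_n$. The vector $R\zeta$ equals $\frac{\sqrt q}2g_ih_{c_{i+1}}$ on block $v_i$ and vanishes off the path. The adjoint of $R$ is given by $(R^\top u)_{vc}=u_{vc}^\perp-\ip{h_c}{u_v}h_0$, with the second term absent at the root. Hence $R^\top R\zeta$ equals $(g_i-g_{i-1})/2$ on $S_i$, and all its entries are at most $\max_i|g_i|\le1$ in absolute value. With \eqref{eq:rec}, this gives
\begin{equation}\label{eq:signal}
G\zeta=\tfrac\tau2\one_{S_n}\ \text{ on }S,
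\qquad
|(G\zeta)_j|\le\tfrac12\ \text{ for }j\notin S .
\end{equation}

\emph{Step 4: inputs and dictionaries.}
Let $F=(G-\frac\mu2I)^{1/2}$. Given a sign $\sigma_\omega$ for each leaf, let $U_\sigma$ be the diagonal matrix that multiplies each leaf block by its sign and fixes the other blocks. In $\R^{2k}\subset H$, define
\[
D_\sigma=\begin{pmatrix}F\\ \sqrt{\mu/2}\;U_\sigma\end{pmatrix},
\qquad
x_\omega=\lambda\begin{pmatrix}F^{-1}(G+I)\one_S\\
\sqrt{2/\mu}\;\frac\tau2\one_{S_n}\end{pmatrix},
\]
where $S$ and $S_n$ are the sets belonging to $\omega$. Then $D_\sigma^\top D_\sigma=G$, and $x_\omega$ does not depend on $\sigma$. We have $F^{-1}(G+I)=F+(1+\frac\mu2)F^{-1}$ and $\|F^{-1}\|\le\sqrt{2\kappa}$. Also $\|F\one_S\|^2\le|S|$, because $|S|=(n+1)q/2\le2s$. Therefore
\[
\|x_\omega\|^2\le\frac{|S|}s\Bigl(\bigl(1+\tfrac32\sqrt{2\kappa}\bigr)^2+\frac\kappa8\Bigr)
\le\frac{10\kappa|S|}s\le1 .
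\]
The vector $z=\lambda(\one_S+\sigma_\omega\zeta)$ is positive on $S$ and zero elsewhere, and
\[
D_\sigma^\top x_\omega-Gz=
\lambda\one_S+\lambda\sigma_\omega\bigl(\tfrac\tau2\one_{S_n}-G\zeta\bigr).
\]
By \eqref{eq:signal}, this equals $\lambda$ on $S$ and is at most $\lambda/2$ in absolute value elsewhere. So $z=\varphi_{D_\sigma}(x_\omega)$ by \eqref{eq:kkt}.

Let $w$ equal $h_0$ on the root block and zero elsewhere, and let $f_\sigma=(D_\sigma,w)$. Then
\[
f_\sigma(x_\omega)=\tfrac12\sqrt{q/s}\,(1+\sigma_\omega y_0),
\qquad y_0\ge e^{-(n+1)a}.
\]
It remains to bound $a$. From \eqref{eq:theta},
\begin{equation}\label{eq:sinh}
\sinh^2\bigl(\tfrac12\log\theta\bigr)=\frac1{\kappa-1},
\end{equation}
whereas $\sinh^2(a/2)=\mu/(2\tau)=(1+\psi)/(\kappa-1)$. Convexity of $\sinh$ on $[0,\infty)$ gives $a\le\sqrt{1+\psi}\,\log\theta$.
\end{proof}

\subsection{The learning curve}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
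By Theorem~\ref{thm:upper}, $\Ex_m\le C\Psi_m$. Implicit constants below may depend on $\kappa$.

(a) Fix $\xi\in(0,1)$. Under either hypothesis $s/T\to\infty$, and $\log m=(1+o(1))T\log(\rho s/T)$. Since $\log(\rho s)=\log(\rho s/T)+\log T$, it follows that $\log(\rho s^3\log^4m)=o(\log m)$.

For the upper bound, use the pair (I) with $\Lambda=\rho s/(\xi^3T)$. Then $B=O(\xi T)$ and $\beta\log m=(1-\xi+o(1))T\log\theta$. Hence
\[
\log\Ex_m\le-(1-O(\xi)-o(1))\,T\log\theta .
\]
For the lower bound, apply Theorem~\ref{thm:shatter} with $n=\lceil(1+\xi)T\rceil$ and the largest permitted $q$, so that $q\asymp s/T$. Use the first choice of $(p,\chi)$ under the first hypothesis and the second choice under the second. Then $\psi=0$ or $\psi=O(\sqrt{T^3\log(\rho s)/s})=o(1)$, respectively. In both cases $\log p=\log(\rho s/T)-O(1)$, so eventually $p^n\ge m$. Lemma~\ref{lem:assouad} gives
\[
\log\Ex_m\ge-(1+\xi+o(1))\,T\log\theta .
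\]
Letting $\xi\to0$ proves (a).

(b) By continuity, the equation $T\log(\rho s/T)=\log m$ eventually has a solution with $1\le T\le\log m=s^{o(1)}$. This solution satisfies $T=(1+o(1))\log m/\log(\rho s)\to\infty$ and $T^3\log(\rho s)\le\log^4m=o(s)$. So (a) applies.

(c) The upper bound follows from the pair (II). For the lower bound, let $q$ be the least power of two with $q-1\ge4\theta^2$. Take $n=\lfloor s/(5\kappa q)\rfloor-1$ and $(p,\chi)=(q-1,0)$. If $c_2$ is large enough, then $n\ge1$ and $m\ge p^n$, and
\[
\Ex_m\ge\frac1{16}\sqrt{\frac qs}\ \theta^{-(n+1)}\frac{(2\theta)^n}{\sqrt m}
\ge\frac{e^{c_1s}}{\sqrt m}.\qedhere
\]
\end{proof}

\section{Discussion and open problems}

Predictive sparse coding remains learnable when both the dimension and the dictionary are unbounded. Sparsity and spectral norm set the base of its sample complexity, and the restricted condition number sets the exponent.

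Several questions remain. We have not determined the sharp exponent in the transition region $\log m\asymp s$, or for unbounded $\rho$ outside the range of Theorem~\ref{thm:curve}(a). The lower bound uses dimension $2k$, and the trade-off for small $d$ is open. The numerical constants are too large for practical certificates, and learned dictionaries may have much faster decay of influence than the tree of Theorem~\ref{thm:shatter}. Finally, the results are statistical: they give no efficient algorithm for minimizing the empirical risk.

\appendix

\section{Proof of the Decay of Influence Theorem}\label{app:decay}

For a vector $v$ indexed by a subset of $\N$, write $\|v\|_{(\beta)}^2=\sum_jj^{-2\beta}v_j^2$. Let $G_S$ denote the principal submatrix of $G$ on $S$.

\subsection{A weighted inverse bound}

\begin{lemma}[Weighted Inverse]\label{lem:inverse}
Let $G$ be the Gram matrix of a hypothesis in normal form, and let $(\beta,A)$ be admissible. Let $1\le|S|\le2s$, and let $E$ be a nonnegative diagonal matrix on $S$. If $(G_S+E)v=e$, then $\|v\|_{(\beta)}\le A\|e\|_{(\beta)}$.
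\end{lemma}

\begin{proof}[Proof for pairs of type (I)]
\emph{Grouping the labels.}
For integers $p,n\ge1$, let
\[
F_{p,n}=\sum_{j\in S:\ j>\Lambda^{p+n}}\ \ \sum_{i\le\Lambda^p}G_{ij}^2 .
\]
By \eqref{eq:normal}, the inner sum is at most $8\rho\Lambda^p/j$. For fixed $j$ and $n$, the sum of $\Lambda^p/j$ over those $p$ with $\Lambda^{p+n}<j$ is at most $2\Lambda^{-n}$. Thus $\sum_pF_{p,n}\le32\rho s\Lambda^{-n}$.

Call $p$ \emph{good} if $F_{p,n}\le(\xi/\kappa)^2(2\theta)^{-2(n+1)}$ for all $n\ge1$. Since $\Lambda\ge8\theta^2$, the number of $p$ that are not good is at most
\[
32\rho s\,\frac{\kappa^2}{\xi^2}\,4\theta^2
\sum_{n\ge1}\Bigl(\frac{4\theta^2}\Lambda\Bigr)^n\le B .
\]
Let the \emph{level} $t(j)$ be the number of good $p$ with $\Lambda^p<j$. Then $\log_\Lambda j-1-B\le t(j)\le\log_\Lambda j$. Put $a=(1-\xi)\log\theta$, and let $W$ be the diagonal matrix with entries $W_j=e^{-at(j)}$. We obtain
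\begin{equation}\label{eq:weights}
j^{-\beta}\le W_j\le\theta^{1+B}j^{-\beta}.
\end{equation}

Split $G_S$ into blocks $G^{t,t'}$ according to level. If $p$ is the $(t+1)$st good integer, then labels of level $t$ are at most $\Lambda^p$, and labels of level $t+n$ exceed $\Lambda^{p+n-1}$. Bounding the spectral norm by the Frobenius norm gives
\begin{equation}\label{eq:far}
\|G^{t,t+n}\|\le\sqrt{F_{p,n-1}}\le\frac\xi\kappa(2\theta)^{-n}
\qquad(n\ge2).
\end{equation}

\emph{The energy estimate.}
Let $u=Wv$, with blocks $u^t$, and let $\tilde u$ have blocks $(-1)^tu^t$. By the symmetry of $G_S$,
\begin{equation}\label{eq:energy}
\ip{W^2v}{G_Sv}=\sum_{t,t'}\cosh(a(t-t'))\,\ip{u^t}{G^{t,t'}u^{t'}} .
\end{equation}
Compare this with
\[
J:=\cosh^2(a/2)\,\ip{u}{G_Su}-\sinh^2(a/2)\,\ip{\tilde u}{G_S\tilde u}.
\]
In $J$, the term $\ip{u^t}{G^{t,t'}u^{t'}}$ has coefficient $1$ when $t-t'$ is even and $\cosh a$ when it is odd. These agree with the coefficients in \eqref{eq:energy} when $|t-t'|\le1$. When $|t-t'|=n\ge2$, they differ by at most $\cosh(an)-1\le\theta^n/2$. By \eqref{eq:far} and the Cauchy--Schwarz inequality,
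\[
\bigl|\ip{W^2v}{G_Sv}-J\bigr|
\le\sum_{n\ge2}\theta^n\,\frac\xi\kappa(2\theta)^{-n}\|u\|^2
=\frac\xi{2\kappa}\|u\|^2 .
\]
The spectrum of $G_S$ lies in $[1/\kappa,1]$. Also $(\kappa-1)\sinh^2(a/2)\le(1-\xi)^2$, by \eqref{eq:sinh} and convexity. Therefore
\[
J\ge\frac{1-(\kappa-1)\sinh^2(a/2)}\kappa\,\|u\|^2\ge\frac\xi\kappa\|u\|^2 .
\]
Since $\ip{W^2v}{Ev}\ge0$, we conclude that
\[
\frac\xi{2\kappa}\|u\|^2\le\ip{W^2v}{(G_S+E)v}=\ip{u}{We}\le\|u\|\,\|We\| .
\]
The claim now follows from \eqref{eq:weights}.
\end{proof}

\begin{proof}[Proof for the pair (II)]
Let $W=\operatorname{diag}(j^{-1/2})$ and $X=W(G_S+E)W^{-1}$, so that $X(Wv)=We$. By \eqref{eq:normal}, column $j$ of $X$ has norm at most
\[
\sqrt{8\rho}+E_j\le\kappa\sqrt{8\rho}\,(\kappa^{-1}+E_j).
\]
Since $G_S\succeq\kappa^{-1}I$, we have $\det X=\det(G_S+E)\ge\prod_{j\in S}(\kappa^{-1}+E_j)$. By Cramer's rule and Hadamard's inequality, each coordinate of $Wv$ is at most $\kappa(\kappa\sqrt{8\rho})^{|S|-1}\|We\|$ in absolute value. Hence
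\[
\|Wv\|\le\sqrt{2s}\,\kappa(\kappa\sqrt{8\rho})^{2s-1}\|We\|
\le\sqrt s\,(8\kappa^2\rho)^s\|We\| .\qedhere
\]
\end{proof}

\subsection{From the inverse bound to the LASSO}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
Write $\gamma=d_{\beta,x}(f,f')$. Let $z$ and $z'$ be the two codes, let $v=z-z'$, and let $S$ be the support of $v$, so that $|S|\le2s$. Put
\[
c=D^\top x-Gz,\qquad c'=D'^\top x-G'z',\qquad e=(D-D')^\top x+(G'-G)z' .
\]
Then $c-c'=e-Gv$. By \eqref{eq:kkt} and the monotonicity of $\partial|\cdot|$, the number $E_j=(c_j-c'_j)/v_j$ is nonnegative for each $j\in S$. Thus $(G_S+E)v_S=e_S$, and Lemma~\ref{lem:inverse} gives $\|v\|_{(\beta)}\le A\|e_S\|_{(\beta)}$. This is trivially true if $S$ is empty.

We bound $e$ in two ways. By \eqref{eq:codenorm}, $|e_j|\le2\sqrt{\kappa s}\,\Delta_j(x)$. By \eqref{eq:class} and \eqref{eq:codenorm},
\[
\|e_S\|\le\|D_S^\top(x-Dz')\|+\|D_S'^\top(x-D'z')\|\le(1+\sqrt\kappa)+1\le3\sqrt\kappa .
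\]
If $s\Delta_j(x)\le1$, the first bound gives $j^{-\beta}|e_j|\le2\gamma\sqrt{\kappa/s}$. For all other $j$ we have $j^{-\beta}\le\gamma$. Consequently
\[
\|e_S\|_{(\beta)}^2\le2s\cdot\frac{4\kappa\gamma^2}s+9\kappa\gamma^2\le25\kappa\gamma^2 .
\]
By H\"older's inequality and \eqref{eq:normal},
\[
\sum_{j\in S}j^{2\beta}w_j^2
\le\Bigl(\sum_{j\in S}jw_j^2\Bigr)^{2\beta}\Bigl(\sum_{j\in S}w_j^2\Bigr)^{1-2\beta}
\le r^2(32s)^{2\beta}.
\]
Combining these estimates,
\[
|f(x)-f'(x)|\le|\ip wv|+|\ip{w-w'}{z'}|
\le5r\sqrt\kappa A(32s)^\beta\gamma+r\sqrt\kappa\,\gamma .
\]
The theorem follows because $A\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prune}]
Replace the deleted atoms by padding atoms. The resulting hypothesis $f'$ still satisfies \eqref{eq:class} and \eqref{eq:normal}. For $j\le K<i$, applying \eqref{eq:normal} to column $i$ gives $G_{ij}^2\le8\rho j/K$. Hence $\Delta_j(x)\le\sqrt{8\rho j/K}$ for $j\le K$. Since $\beta\le\frac12$, it follows that $\min\{1,s\Delta_j(x)\}\le(8\rho s^2j/K)^\beta$, and this is trivially true for $j>K$ as well. Also $\sqrt s\,\|w-w'\|_\infty/r\le\sqrt{16s/K}$. So $d_{\beta,x}(f,f')\le(16\rho s^2/K)^\beta$, and Theorem~\ref{thm:decay} applies.
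\end{proof}

\section{Covering numbers}\label{app:cover}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $K=\gamma^{-1/\beta}\le m$. For $j\le K$, let $\eta_j=\gamma j^\beta/s$, which lies in $[1/m,1]$. Labels $j>K$ contribute at most $\gamma$ to the pseudometric. So it is enough that hypotheses in the same cell satisfy $\|w-w'\|_\infty\le r\gamma/\sqrt s$, and $\Delta_j(x_i)\le\eta_j$ for all $j\le K$ and all $i$. We define the cell of a hypothesis by three records.

\emph{Weights.} Round each $w_j$ to the nearest multiple of $r\gamma/\sqrt s$. By \eqref{eq:normal}, the result is zero for $j>64s/\gamma^2$. The logarithm of the number of outcomes is at most $Cs\gamma^{-2}\log m\le CsK\log m$.

\emph{Gram columns.} For $j\le K$, round each entry of column $j$ to the nearest multiple of $\eta_j$. An entry that does not round to zero has $|G_{ij}|\ge\eta_j/2$. By \eqref{eq:col} there are at most $4\rho/\eta_j^2$ such entries. By \eqref{eq:normal} applied to column $i$, each has $i\le32\rho j/\eta_j^2\le32m^4$. The logarithm of the number of outcomes for this column is at most $C\rho\eta_j^{-2}\log m$.

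\emph{Correlations with the sample.} We use a perceptron argument, as in \citet{zhang2002}. For $j\le K$, start from $u=0$. While some $i$ has $|\ip{D_j-u}{x_i}|>\eta_j/2$, add $\pm\frac{\eta_j}2x_i$ to $u$, with the sign of that inner product. Each step decreases $\|D_j-u\|^2$ by at least $\eta_j^2/4$, so there are at most $4/\eta_j^2$ steps. Record the final $u$. The logarithm of the number of outcomes is at most $4\eta_j^{-2}\log(2m+1)$.

Hypotheses with equal records satisfy the required inequalities. The count follows from
\[
\sum_{j\le K}\eta_j^{-2}=s^2\sum_{j\le K}(K/j)^{2\beta}
\le s^2\sum_{j\le K}\frac Kj\le s^2K(1+\log m).\qedhere
\]
\end{proof}

\end{document}
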